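\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{The SIML method under minimal integrability,\\ with or without microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J.~Akahori, R.~Namba and A.~Watanabe proved that the SIML estimator of integrated volatility is asymptotically mixed normal under a general sampling scheme. They assumed that there is no microstructure noise, that the volatility is continuous, and that the coefficients are Malliavin differentiable. We remove all three assumptions. The drift $b$ and the volatility $\sigma$ need only satisfy $\int_0^1(|b|^{4/3}+|\sigma|^4)\dd s<\infty$ almost surely, and neither exponent can be lowered. The observations may be irregular, asynchronous and noisy, and the number of frequencies may reach the order that gives the optimal rate. We also show that flattening the top of the SIML kernel removes the biases due to asynchronicity and to noise at once. The resulting estimator satisfies a feasible central limit theorem, even if its asymptotic variance does not converge.
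\end{abstract}

\section{Introduction}

\subsection{The Problem}
Let $(\Omega,\mathcal F,\mathbf P)$ carry a filtration $(\mathcal F_t)_{t\in[0,1]}$ satisfying the usual conditions and a $d$-dimensional $(\mathcal F_t)$-Wiener process $W$. The filtration may be larger than that of $W$. Let
\[
X_t=X_0+\int_0^t b(s)\dd s+\int_0^t\sigma(s)\dd W_s
\]
be an $\mathbb R^J$-valued It\^o process with progressively measurable coefficients, and put $\Sigma=\sigma\sigma^\top$. At stage $n$, the data for the $j$-th component are
\[
Y^j_k=X^j_{t^j_k}+v^j_k,\qquad 0=t^j_0<t^j_1<\dots<t^j_{n_j}=1 .
\]
The times are deterministic, their mesh $\rho=\rho_n=\max_{j,k}(t^j_k-t^j_{k-1})$ tends to zero, and the noise $v^j_k$ may vanish. We ask for which coefficients, grids and noises the SIML estimator of $\int_0^1\Sigma(s)\dd s$ satisfies a central limit theorem.

\subsection{SIML method}
Choose tags $\tau^j_k\in[t^j_{k-1},t^j_k]$ and a number of frequencies $m=m_n\to\infty$. With $\Delta Y^j_k=Y^j_k-Y^j_{k-1}$, the \emph{separating information maximum likelihood} (SIML) estimator is
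\begin{equation}\label{siml}
V^{j,j'}_n=\frac1m\sum_{l=1}^m\Big(\sum_{k}e_l(\tau^j_k)\Delta Y^j_k\Big)\Big(\sum_{k'}e_l(\tau^{j'}_{k'})\Delta Y^{j'}_{k'}\Big),
\end{equation}
where $e_l(x)=\sqrt2\cos((l-\frac12)\pi x)$. We omit the factor $n/(n+\frac12)$ of \cite{ANW1}, in which $n=\min_jn_j$; it plays no role when $\sqrt m/n\to0$. The following central limit theorems at the rate $\sqrt m$ are known.
\begin{enumerate}[{\bf (i)}]
\item N.~Kunitomo and S.~Sato, who introduced the method, treated $n$ equidistant noisy observations with $m=o(n^{2/5})$; see \cite{KSK}.
\item Akahori, Namba and Watanabe \cite[Section 3.4]{ANW1} treated general grids and tags, with $m$ up to the order $1/\rho$, but without noise. They assume that $\sigma$ is continuous, that $b$ and $\sigma$ are Malliavin differentiable, and that the suprema of $b$, $\sigma$ and their derivatives have all moments. They also assume the convergence \eqref{gamma} below. Noise under general sampling is left for later work.
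\item Noise at time $0$ makes \eqref{siml} inconsistent, and the basis $e_l(x)=\sqrt2\sin(l\pi x)$ was proposed as a remedy in \cite{ANW2}. R.~Okamoto \cite{Ok} treated this version on a common equidistant grid, for continuous and Malliavin differentiable $\sigma$. He needs $m=o(n^{2/5})$, or $m=o(n^{1/2})$ after a bias correction.
\end{enumerate}
We handle the two bases together and call them the \emph{cosine case} and the \emph{sine case}.

\subsection{SIML among related methods, and the present results}
The SIML estimator is a close relative of the Fourier estimator of P.~Malliavin and M.~E.~Mancino \cite{MM}, and the use of Malliavin calculus in \cite{ANW1} goes back to E.~Cl\'ement and A.~Gloter \cite{CG}. Fourier estimators under asynchronous sampling are studied further in \cite{PHL} and \cite{Ch}. The latter assumes H\"older continuous volatility, and needs $m=o(n^{4/5})$ for a centered limit.

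Our main result is Theorem \ref{clt}. With its complements it gives the following.
\begin{itemize}
\item The limit theorem of \cite{ANW1} holds as soon as $b\in L^{4/3}[0,1]$ and $\sigma\in L^4[0,1]$ almost surely.\footnote{Here $m\rho$ is bounded. The proof in \cite{ANW1} uses this too, through Lemma 3.2 there, although the statement does not repeat it. Theorem \ref{clt} (ii) proves that statement without this bound and without Malliavin differentiability.} Both exponents are sharp (Proposition \ref{sharp}).
\item It extends to noisy data on general asynchronous grids. The noise may be heteroskedastic, correlated across components, and of a size depending on $n$. The order $m\asymp\sqrt n$, at which noise of fixed size enters the variance, is included.
\item A flat-top version of \eqref{siml} is centered at $\int_0^1\Sigma\dd s$ in this whole range. For homoskedastic noise with uncorrelated components, we studentize it without knowing the noise level (Theorem \ref{feasible}).
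\end{itemize}
If $\rho\asymp1/n$ and the noise has size at most $\eta\le1$, we may take $m\asymp\min(n,\sqrt n/\eta)$. Then $\sqrt m$ is the optimal rate found by Gloter and J.~Jacod \cite{GJ} for Gaussian noise. It is $n^{1/2}$ without noise and $n^{1/4}$ for noise of fixed size.

Several ingredients come from earlier work. Flat-top kernels are used against noise in \cite{BHLS,Va}, and unit weights on overlapping returns are used against asynchronicity in \cite{Ka}. For the equidistant realized variance, a limit theorem under integrability conditions alone, obtained by approximating the coefficients, is in \cite[Section 5.4]{JP}. The normal approximation of quadratic forms in independent variables is classical \cite{dJ}. Other estimators attain the rate $n^{1/4}$ with asynchronous data, under regularity conditions on the volatility and the grids \cite{Bi,CPV,AB}. We make no claim that our variance is efficient.

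\subsection{Organization of the paper}
Section \ref{sec2} splits the error into a bias and a residue, and obtains consistency from a bilinear estimate of the residue. In Section \ref{sec3}, the same estimate reduces asymptotic normality to the case of piecewise constant coefficients. Section \ref{sec4} treats studentization. Each section prepares its tools first and ends with its theorem. Three proofs are deferred to the Appendices.

\section{Consistency}\label{sec2}

\subsection{Setting}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the length of an interval, and $\|\cdot\|_p$ for the norm of $L^p(\mathrm ds)$. Constants $C$ never depend on $n$. We take $n$ so large that $m\ge2$ and $\rho\le1/4$. Let $\mathbb T=\mathbb T_n$ be the union of the $J$ grids.

\begin{ass}\label{A}
Almost surely, $\int_0^1(|b(s)|^{4/3}+|\sigma(s)|^4)\dd s<\infty$.
\end{ass}

\begin{ass}\label{Nz}
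We have $v^j_k=\eta^j_t\eps^j_t$ for $t=t^j_k$, with deterministic $\eta^j_t\ge0$. Both factors may depend on $n$. For each $n$, the vectors $\eps_t\in\mathbb R^J$, $t\in\mathbb T$, and the $\sigma$-field $\mathcal F_1$ are mutually independent. Each $\eps^j_t$ has mean $0$ and variance $1$, and the family $\{|\eps_t|^4\}_{n,t}$ is uniformly integrable. In the cosine case, $\eta^j_0=0$.
\end{ass}

Put $\Psi_t=\E[\eps_t\eps_t^\top]$. Let $(\omega_l,\kappa)=((l-\frac12)\pi,1)$ in the cosine case and $(\omega_l,\kappa)=(l\pi,-1)$ in the sine case. For $|x|\le2$ define
\[
D(x)=\frac1m\sum_{l=1}^m\cos\omega_lx,\qquad
\widetilde D(x)=D(\theta(|x|)),\qquad
\theta(x)=\min\Big\{2,\frac{(x-2\rho)_+}{1-2\rho}\Big\}.
\]
For $F\in\{D,\widetilde D\}$ set
\begin{equation}\label{est}
G(x,y)=F(x-y)+\kappa F(x+y),\qquad
V_n^{j,j'}=\sum_{k,k'}G(\tau^j_k,\tau^{j'}_{k'})\Delta Y^j_k\Delta Y^{j'}_{k'} .
\end{equation}
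For $F=D$ this is \eqref{siml}, the \emph{plain} estimator. For $F=\widetilde D$ we call it the \emph{flat-top} estimator; it need not be positive semidefinite. Statements apply to both unless one is specified.

Since $D'(0)=D'(2)=0$, the derivative $F'$ is Lipschitz. Since $\theta(2-x)=2-\theta(x)$, we have $F(2-x)=-\kappa F(x)$ on $[0,2]$. Hence $G(1,y)=0$, and in the sine case also $G(0,y)=0$.

Put $\tau^j_0=0$ and $\tau^j_{n_j+1}=1$. Let $T^j_t=[\tau^j_k,\tau^j_{k+1}]$ if $t=t^j_k$. If $t$ is not in the $j$-th grid, let $T^j_t=\emptyset$ and $\eta^j_t=0$. Note that $T^j_t\subset[t-\rho,t+\rho]$. Summation by parts leaves no boundary terms:
\begin{equation}\label{abel}
\sum_{k=1}^{n_j}G(\tau^j_k,y)(v^j_k-v^j_{k-1})=-\sum_{t\in\mathbb T}\eta^j_t\eps^j_t\int_{T^j_t}\partial_xG(x,y)\dd x .
\end{equation}

Let $\varphi^j=\tau^j_k$ on $[t^j_{k-1},t^j_k)$ and $G^{j,j'}(s,u)=G(\varphi^j(s),\varphi^{j'}(u))$. Fix a symmetric $J\times J$ matrix $\lambda$, and define three matrix kernels by
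\begin{align*}
K(s,u)^{j,j'}&=\sqrt m\,\lambda_{jj'}G^{j,j'}(s,u),\\
L(t,u)^{j,j'}&=-\sqrt m\,\lambda_{jj'}\eta^j_t\int_{T^j_t}\partial_xG(x,\varphi^{j'}(u))\dd x,\\
N(t,t')^{j,j'}&=\sqrt m\,\lambda_{jj'}\eta^j_t\eta^{j'}_{t'}\int_{T^j_t}\int_{T^{j'}_{t'}}\partial_x\partial_yG(x,y)\dd y\dd x .
\end{align*}
The \emph{bias} $B_n$ and the normalized \emph{residue} $Z_n$ are
\begin{align*}
B^{j,j'}_n&=\int_0^1(G^{j,j'}(s,s)-1)\Sigma^{j,j'}(s)\dd s
+\sum_t\eta^j_t\eta^{j'}_t\Psi^{j,j'}_t\int_{T^j_t}\int_{T^{j'}_t}\partial_x\partial_yG\dd y\dd x,\\
Z_n&=\sqrt m\sum_{j,j'}\lambda_{jj'}\Big(V^{j,j'}_n-\int_0^1\Sigma^{j,j'}(s)\dd s-B^{j,j'}_n\Big).
\end{align*}
For the plain estimator without noise, this is the centering of \cite{ANW1}. It\^o's formula, the symmetry $K(u,s)=K(s,u)^\top$ and \eqref{abel} give
\begin{equation}\label{dec}
\begin{split}
Z_n={}&2\int_0^1\Big(\int_0^sK(s,u)\dd X_u\Big)^{\!\top}\mathrm dX_s
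+2\sum_t\eps_t^\top\int_0^1L(t,u)\dd X_u\\
&+\sum_{t,t'}\Big(\eps_t^\top N(t,t')\eps_{t'}-\E[\eps_t^\top N(t,t')\eps_{t'}]\Big).
\end{split}
\end{equation}

\subsection{Discussions on the sampling scheme and the bias}
Each derivative of $G$ costs a factor $m$. The effective size of the noise at time $t$ is therefore the vector $q_t$ with components $q^j_t=m\,\eta^j_t\,|T^j_t|$.

\begin{ass}\label{S}
We have $m\to\infty$, and there is a constant $C_0$ such that $m\rho\le C_0$ and $\sum_{t\in A\cap\mathbb T}|q_t|^2\le C_0/m$ for every interval $A$ of length $1/m$.
\end{ass}

The last condition is void without noise. Since
\begin{equation}\label{window}
\sum_{t\in A\cap\mathbb T}|T^j_t|^2\le2\rho\,(1/m+2\rho),
\end{equation}
it holds whenever $m\rho$ and $m^2\rho\max_{j,t}(\eta^j_t)^2$ are bounded. No lower bound on the spacings is imposed.

Put
\[
h(x)=\frac{\sqrt m}{1+m|x|},\qquad \mu=\mathrm ds+\sum_{t\in\mathbb T}|q_t|^2\delta_t\quad\text{on }[0,1],
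\]
and note that $\int_{\mathbb R}h^2\dd x=2$.

\begin{lemma}\label{ker}
Under Assumption {\rm\ref{S}}, the following hold.
\begin{enumerate}[{\rm (a)}]
\item $|F^{(i)}(x)|\le Cm^i/(1+m\min\{|x|,2-|x|\})$ for $i=0,1,2$ and $|x|\le2$ (almost everywhere if $i=2$).
\item $|K(s,u)|\le Ch(s-u)$, $|L(t,u)|\le C|q_t|h(t-u)$, and $|N(t,t')|\le C|q_t||q_{t'}|h(t-t')$.
\item $\mu(A)\le C(|A|+1/m)$ for every interval $A$. For $x\in[0,1]$ and $a\ge0$,
\[
\int_{|u-x|\ge a}h(x-u)^2\mu(\mathrm du)\le\frac C{1+ma},\qquad
\int h(x-u)\,\mu(\mathrm du)\le\frac{C\log m}{\sqrt m}.
\]
\end{enumerate}
\end{lemma}
The proof is in Section \ref{pfker}. We can now identify the bias.

\begin{proposition}\label{bias}
Let Assumptions {\rm\ref{A}}, {\rm\ref{Nz}} and {\rm\ref{S}} hold.

\noindent{\rm(i)} For the flat-top estimator, almost surely,
\begin{equation}\label{bflat}
\sqrt m\,|B_n|\le C\int_0^1(h(s)+h(1-s))|\Sigma(s)|\dd s+C\sup_t|\Psi_t|\frac{\log m}{\sqrt m}\longrightarrow0 .
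\end{equation}
{\rm(ii)} For the plain estimator, almost surely,
\[
|B_n^{j,j'}|\le Cm^2\|\varphi^j-\varphi^{j'}\|_4^2\,\|\Sigma\|_2+C\sum_tq^j_tq^{j'}_t|\Psi^{j,j'}_t|+o(m^{-1/2}).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{ker} (a), the contribution of $\kappa F(x+y)$ to $\sqrt m\,B_n$ is at most
\[
C\int_0^1(h(s)+h(1-s))|\Sigma(s)|\dd s+C\sum_t|\Psi_t||q_t|^2(h(t)+h(1-t)).
\]
The sum is estimated by Lemma \ref{ker} (c). The integral tends to zero because $\Sigma\in L^2[0,1]$, while $h$ is bounded in $L^2[0,1]$ and tends to zero in $L^1[0,1]$.

The rest of $B_n^{j,j'}$ is
\[
\int_0^1\big(F(\varphi^j-\varphi^{j'})-1\big)\Sigma^{j,j'}\dd s
-\sum_t\eta^j_t\eta^{j'}_t\Psi^{j,j'}_t\int_{T^j_t}\int_{T^{j'}_t}F''(x-y)\dd y\dd x .
\]
All arguments of $F$ and $F''$ here lie in $[-2\rho,2\rho]$, where $\widetilde D\equiv1$. This proves (i). For (ii), use $|1-D(x)|\le\pi^2m^2x^2/2$ and $|D''|\le\pi^2m^2$.
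\end{proof}

Thus the plain estimator satisfies $\sqrt m\,B_n^{j,j'}\to0$ if
\begin{equation}\label{small}
m^{5/2}\|\varphi^j-\varphi^{j'}\|_4^2+\sqrt m\sum_tq^j_tq^{j'}_t|\Psi^{j,j'}_t|\to0 .
\end{equation}
Without noise, this holds if $\varphi^j=\varphi^{j'}$ or if $m=o(\rho^{-4/5})$. With bounded noise levels, it holds if $m=o(\rho^{-2/5})$.

\subsection{Discussions on the residue}
For a triple $y=(b,\sigma,\eps)$ put
\[
\|y\|=(\E\|b\|_{4/3}^4)^{1/4}+(\E\|\sigma\|_4^4)^{1/4}+\sup_{n,t}(\E|\eps_t|^4)^{1/4}.
\]
Let $y'=(b',\sigma',\eps')$ be a second triple, with It\^o process $X'$. We require that the pairs $(\eps_t,\eps'_t)$ be centered, and that these pairs and $\mathcal F_1$ be mutually independent. Unit variances are not required here. Define $Z_n(y,y')$ by \eqref{dec}, with $\mathrm dX_u$ replaced by $\mathrm dX'_u$ and $\eps_{t'}$ by $\eps'_{t'}$. This expression is bilinear, and $Z_n=Z_n(y,y)$. The next estimate takes the place of all regularity assumptions.

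\begin{lemma}\label{bil}
Under Assumption {\rm\ref{S}}, $\E[Z_n(y,y')^2]\le C\|y\|^2\|y'\|^2$, where $C$ depends only on $J$, $d$, $\lambda$ and $C_0$.
\end{lemma}

\begin{proof}
Let $U_s=\int_0^sK(s,u)\dd X'_u$. This process is adapted and piecewise continuous. By Young's inequality, the $L^4(\mathrm ds)$ norm of its drift part is at most
\[
C\|h*|b'|\|_4\le C\|h\|_2\|b'\|_{4/3}.
\]
For its other part, apply the Burkholder--Davis--Gundy (BDG) inequality for each fixed $s$, and then Young's inequality:
\[
\E\int_0^1\Big|\int_0^sK(s,u)\sigma'(u)\dd W_u\Big|^4\mathrm ds
\le C\,\E\big\|h^2*|\sigma'|^2\big\|_2^2\le C\,\E\|\sigma'\|_4^4 .
\]
Hence $\E\|U\|_4^4\le C\|y'\|^4$. H\"older's inequality and It\^o's isometry now give
\[
\E\Big(\int_0^1U_s^\top\mathrm dX_s\Big)^2\le2\,\E\big[\|U\|_4^2(\|b\|_{4/3}^2+\|\sigma\|_4^2)\big]\le C\|y\|^2\|y'\|^2 .
\]

The summands of the second term of \eqref{dec} are orthogonal. By It\^o's isometry and the Cauchy--Schwarz inequality, its second moment is at most
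\[
C\|y\|^2\sum_t|q_t|^2\,\E\int_0^1h(t-u)^2\big(|\sigma'(u)|^2+\|b'\|_1|b'(u)|\big)\dd u .
\]
This is at most $C\|y\|^2\|y'\|^2$ by Lemma \ref{ker} (c).

In the third term, summands belonging to different sets $\{t,t'\}$ are orthogonal. Its second moment is thus at most $C\|y\|^2\|y'\|^2\sum_{t,t'}|N(t,t')|^2$, and the sum is bounded by Lemma \ref{ker} (b) and (c).
\end{proof}

\subsection{Statement and a proof}

\begin{theorem}[Consistency]\label{cons}
Under Assumptions {\rm\ref{A}}, {\rm\ref{Nz}} and {\rm\ref{S}},
\[
V_n=\int_0^1\Sigma(s)\dd s+B_n+O_{\mathbf P}(m^{-1/2}).
\]
In particular, the flat-top estimator is consistent at the rate $\sqrt m$. So is the entry $V_n^{j,j'}$ of the plain estimator under \eqref{small}.
\end{theorem}

\begin{proof}
Set $b$ and $\sigma$ equal to zero after the first time that $\int_0^t(|b|^{4/3}+|\sigma|^4)\dd s$ reaches a level $c$. The new triple has finite norm. It gives the same $X$, $\Sigma$ and $Z_n$ on an event which does not depend on $n$ and whose probability tends to one as $c\to\infty$. We refer to this step as \emph{localization}. Now apply Lemma \ref{bil} and Proposition \ref{bias}.
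\end{proof}

\section{Asymptotic Normality}\label{sec3}

\subsection{Discussions on the variance}
If $b=0$ and $\sigma$ is deterministic, the three terms of \eqref{dec} are orthogonal, and the variance of $Z_n$ is
\begin{equation}\label{Sn}
\begin{split}
S_n={}&2\int_0^1\!\!\int_0^1\tr\big(K(s,u)^\top\Sigma(s)K(s,u)\Sigma(u)\big)\dd u\dd s\\
&+4\sum_t\int_0^1\tr\big(L(t,u)^\top\Psi_tL(t,u)\Sigma(u)\big)\dd u
+\operatorname{Var}\Big(\sum_{t,t'}\eps_t^\top N(t,t')\eps_{t'}\Big).
\end{split}
\end{equation}
In general we define the random variable $S_n$ by this formula. Its three terms are nonnegative.

By Lemma \ref{ker} and Young's inequality, the first term comes from a bilinear form on $L^2[0,1]$ that is bounded uniformly in $n$. The second is bilinear in $(\Psi,\Sigma)$ and bounded by $C\sup_t|\Psi_t|\,\|\Sigma\|_1$. The third is controlled by Lemma \ref{bil}. So, for two triples whose noises have bounded fourth moments,
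\begin{equation}\label{lip}
|S_n-S'_n|\le C(1+\|\Sigma\|_2+\|\Sigma'\|_2)\Big(\|\Sigma-\Sigma'\|_2+\sup_{n,t}(\E|\eps_t-\eps'_t|^4)^{1/4}\Big).
\end{equation}

\subsection{Discussions on the sampling scheme and the exponents}
Our theorem does not require $S_n$ to converge, but it does converge in the usual situations. The first is that of \cite{ANW1}: there are integrable functions $\gamma^{j,j',k,k'}$ such that
\begin{equation}\label{gamma}
m\int_0^t\!\!\int_0^sG^{j,j'}(s,u)G^{k,k'}(s,u)\dd u\dd s\to\int_0^t\gamma^{j,j',k,k'}(s)\dd s,\qquad t\in[0,1].
\end{equation}
In the second, the matrix measure $\nu_n=\sum_t\diag(q_t)\Psi_t\diag(q_t)\,\delta_t$ has a limiting density $H$ on the scale $1/m$:
\begin{equation}\label{H}
\int_0^1\big|m\,\nu_n((s,s+x/m])-xH(s)\big|\dd s\to0\qquad\text{for every }x>0 .
\end{equation}

\begin{proposition}\label{lim}
Let Assumptions {\rm\ref{A}}, {\rm\ref{Nz}} and {\rm\ref{S}} hold.

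\noindent{\rm(i)} If there is no noise and \eqref{gamma} holds, then $S_n$ converges almost surely to
\begin{equation}\label{S1}
S=4\sum_{j,j',k,k'}\lambda_{jj'}\lambda_{kk'}\int_0^1\gamma^{j,j',k,k'}\,\Sigma^{j,k}\,\Sigma^{j',k'}\dd s .
\end{equation}
{\rm(ii)} If $m\rho\to0$ and \eqref{H} holds, then $S_n$ converges almost surely to
\begin{equation}\label{S2}
S=2\int_0^1\!\!\int_0^1\tr\Big[\big(\lambda(\Sigma(s)+\pi^2x^2H(s))\big)^2\Big]\dd x\dd s .
\end{equation}
\end{proposition}

The proof is in Section \ref{pflim}. To select the entry $V_n^{j,j'}$, take $\lambda=\frac12(E_{jj'}+E_{j'j})$, where the $E_{jj'}$ are the matrix units. Then \eqref{S1} becomes the variance of \cite{ANW1},
\[
\int_0^1\Big((\gamma^{j,j',j,j'}+\gamma^{j',j,j',j})\Sigma^{j,j}\Sigma^{j',j'}+2\gamma^{j,j',j',j}(\Sigma^{j,j'})^2\Big)\dd s .
\]
When $H=0$, \eqref{S2} becomes the variance $\int_0^1(\Sigma^{j,j}\Sigma^{j',j'}+(\Sigma^{j,j'})^2)\dd s$ of \cite{KSK,Ok}.

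\begin{ex}\rm
Let $m/\sqrt n\to c\in(0,\infty)$. On the common grid $k/n$, with equidistant tags and a fixed noise covariance matrix $\Upsilon$, \eqref{H} holds with $H=c^2\Upsilon$.

Next let the grids be independent Poisson processes of intensities $c_jn$, independent of $\mathcal F_1$ and of the noise, and let the noise levels be constants $\eta_j$. We condition on the grids. Almost surely $\rho=O(\log n/n)$, Assumption \ref{S} holds, and \eqref{H} holds with $H=\diag(\beta c^2\eta_j^2/c_j)$. Here $\beta=2$ for left-endpoint tags and $\beta=3/2$ for midpoint tags. Indeed, apart from negligible end terms, the variables $(c_jn|T^j_t|)^2$ form a stationary $1$-dependent sequence with mean $\beta$ and all moments. By Rosenthal's inequality and the Borel--Cantelli lemma, their averages, and those of the rescaled spacings, converge uniformly over all runs of at least $n^{1/3}$ among the first $O(n)$ indices. A window of length $x/m$ is such a run.
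\end{ex}

The exponents in Assumption \ref{A} cannot be improved, even in the simplest setting.

\begin{proposition}\label{sharp}
Consider the plain estimator in the cosine case, with $J=d=1$, no noise and $m\to\infty$.

\noindent{\rm(i)} Let $m\rho\to0$ and $b=0$, and let $\sigma\in L^2[0,1]\setminus L^4[0,1]$ be deterministic. Then $\sqrt m(V_n-c_n)$ is not tight for any constants $c_n$.

\noindent{\rm(ii)} Let $m^2\rho\le1$ and $\sigma=1$. For each $p\in[1,4/3)$ there is a deterministic $b\in L^p[0,1]$ such that $Z_n\to\infty$ in probability, where $\lambda=1$.
\end{proposition}
The proof is in Section \ref{pfsharp}.

\subsection{More on the residue; elementary coefficients in place of Malliavin calculus}
Let $\mathcal N$ be a standard normal variable independent of $\mathcal F$, defined on an extension of the space. Our goal is
\begin{equation}\label{goal}
\E[\chi\,\Phi(Z_n,S_n)]-\E[\chi\,\Phi(\sqrt{S_n}\,\mathcal N,S_n)]\to0
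\end{equation}
for every bounded $\mathcal F_1$-measurable $\chi$ and every bounded Lipschitz function $\Phi$ on $\mathbb R^2$.

Call a triple \emph{elementary} if $b$, $\sigma$ and the $\eps_t$ are bounded by a constant, and $b$ and $\sigma$ are adapted and constant in time on each interval of a fixed deterministic partition $A_1,\dots,A_P$ of $[0,1]$. The finitely many random values of such coefficients can be taken out of all the integrals. What remains are quadratic forms in independent variables.

To treat these forms, define a measure on $[0,1]^2$ by
\[
\mathfrak m_n=|K(s,u)|^2\dd s\dd u+\sum_t|L(t,u)|^2\,\delta_t\otimes\mathrm du+\sum_{t,t'}|N(t,t')|^2\delta_{(t,t')} .
\]
We need integers $R_n\to\infty$ such that the partition $I_1,\dots,I_{R_n}$ of $[0,1]$ into equal intervals satisfies
\begin{equation}\label{block}
\sup_n\mathfrak m_n([0,1]^2)<\infty,\qquad
d_n:=\sum_{r\ne r'}\mathfrak m_n(I_r\times I_{r'})+\max_r\mathfrak m_n(I_r\times I_r)\to0 .
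\end{equation}

\begin{lemma}\label{blk}
Assumption {\rm\ref{S}} implies \eqref{block} with $R_n=\lceil\sqrt m\rceil$.
\end{lemma}
\begin{proof}
By Lemma \ref{ker} (b), $\mathfrak m_n\le Ch(s-u)^2\mu(\mathrm ds)\mu(\mathrm du)$. By part (c), $\mathfrak m_n(A\times[0,1])\le C\mu(A)$. So the total mass is bounded, and each diagonal block has mass $O(m^{-1/2})$.

Put $a=m^{-3/4}$. The set $\{|s-u|\ge a\}$ has mass $O(m^{-1/4})$. At any other point outside the diagonal blocks, $s$ is within $a$ of an endpoint of some $I_r$. These $s$ form a set of $\mu$-measure $O(R_na)=O(m^{-1/4})$.
\end{proof}

\begin{lemma}\label{elem}
If \eqref{block} holds, then \eqref{goal} holds for every elementary triple.
\end{lemma}

\begin{proof}
\emph{Step 1: the drift.} The operators with kernels $K$, on $L^2[0,1]$, and $L$, from $L^2[0,1]$ to $\ell^2(\mathbb T)$, have norm at most $2\sqrt{d_n}$. Indeed, the part outside the diagonal blocks has Hilbert--Schmidt norm at most $\sqrt{d_n}$, and the rest is a direct sum of operators with the same bound.

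The terms of $Z_n$ that contain $b$ form a finite linear combination, with bounded random coefficients, of the quantities
\[
\int_{A_p}\!\int_{A_{p'}}\!K^{j,j'}\dd u\dd s,\quad
\int_{A_{p'}}\!\Big(\int_{A_p}K(s,u)^{j,j'}\mathrm ds\Big)\mathrm dW^i_u,\quad
\sum_t\eps^j_t\int_{A_p}L(t,u)^{j,j'}\mathrm du .
\]
Each is $O(\sqrt{d_n})$ in $L^2(\mathbf P)$. We may therefore assume $b=0$.

\emph{Step 2: taking out the volatility.} Cut $[0,1]$ into cells $c$ at the points of $\mathbb T$ and at the endpoints of the $A_p$ and the $I_r$. The kernels and $\sigma$ are constant on cells. The first two terms of \eqref{dec} thus equal
\begin{multline*}
\sum_{c,c'}(\Delta_cW)^\top\sigma_c^\top K(c,c')\sigma_{c'}\Delta_{c'}W-\sum_c|c|\tr(\sigma_c^\top K(c,c)\sigma_c)\\
+2\sum_{t,c}\eps_t^\top L(t,c)\sigma_c\Delta_cW .
\end{multline*}
Let $\xi$ be the vector of all monomials of degree at most two in the entries of the $P$ values of $\sigma$. It is bounded and $\mathcal F_1$-measurable, and it does not depend on $n$. Collecting monomials, we get
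\[
Z_n=\xi^\top Q_n,\qquad S_n=\xi^\top\operatorname{Cov}(Q_n)\,\xi,
\]
where the components of $Q_n$ are centered quadratic forms in $(W,\eps)$ with deterministic coefficients. The second identity holds for all deterministic values of $\sigma$, because $S_n$ is then the variance of $Z_n$. It therefore also holds when the random values are substituted.

\emph{Step 3: the quadratic forms.} Enumerate the independent centered vectors $|c|^{-1/2}\Delta_cW$ and $\eps_t$ as $\zeta_1,\zeta_2,\dots$. Their eighth moments are uniformly bounded. Every form $Q=\sum_{\alpha,\beta}(\zeta_\alpha^\top M_{\alpha\beta}\zeta_\beta-\E[\zeta_\alpha^\top M_{\alpha\beta}\zeta_\beta])$ satisfies
\begin{equation}\label{four}
\E Q^4\le C\Big(\sum_{\alpha,\beta}|M_{\alpha\beta}|^2\Big)^2 .
\end{equation}
To see this, use Burkholder's inequality $\|\sum_\alpha x_\alpha\|_{L^4(\mathbf P)}^2\le C\sum_\alpha\|x_\alpha\|_{L^4(\mathbf P)}^2$ for martingale differences twice. Apply it first to $Q$, with its terms grouped by the larger index, and then to the inner sums over the smaller index.

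Fix a vector $a$. For the form $a^\top Q_n$, the sum of $|M_{\alpha\beta}|^2$ over the pairs located in $I_r\times I_{r'}$ is at most $C\mathfrak m_n(I_r\times I_{r'})$. In particular $\operatorname{Cov}(Q_n)$ is bounded. It suffices to prove \eqref{goal} along a further subsequence of any subsequence, so we may assume $\operatorname{Cov}(Q_n)\to\Gamma$.

Let $Q^{(r)}$ be the part of $a^\top Q_n$ located in $I_r\times I_r$. By \eqref{four} and \eqref{block},
\[
a^\top Q_n-\sum_rQ^{(r)}\to0\ \text{ in }L^2(\mathbf P),\qquad \sum_r\E(Q^{(r)})^4\le Cd_n .
\]
Let $g$ be a deterministic $\mathbb R^d$-valued step function. The variables $Q^{(r)}+\int_{I_r}g^\top\mathrm dW$ are independent and centered, and their fourth moments sum to $O(d_n+1/R_n)$. Moreover $a^\top Q_n$ and $\int_0^1g^\top\mathrm dW$ are uncorrelated, because odd Gaussian moments vanish and the noise is centered and independent of $W$. Lyapunov's theorem gives
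\begin{equation}\label{mix}
\E[\chi\,e^{\sqrt{-1}\,a^\top Q_n}]\to\E[\chi]\,e^{-a^\top\Gamma a/2}
\end{equation}
for $\chi=\exp(\sqrt{-1}\int_0^1g^\top\mathrm dW)$.

These variables span a dense subspace of the square integrable functionals of $W$, so \eqref{mix} holds for all such functionals. A bounded $\mathcal F_1$-measurable $\chi$ may be replaced by $\E[\chi\,|\,W]$, since the noise is independent of $\mathcal F_1$. Thus $Q_n$ converges $\mathcal F_1$-stably to a vector $Q_\infty\sim N(0,\Gamma)$ independent of $\mathcal F_1$.

Consequently $(Z_n,S_n)$ converges stably to $(\xi^\top Q_\infty,\xi^\top\Gamma\xi)$. Given $\mathcal F_1$, the variable $\xi^\top Q_\infty$ is centered normal with variance $\xi^\top\Gamma\xi$. The two terms of \eqref{goal} therefore have the same limit.
\end{proof}

\subsection{Statement and a proof}

\begin{theorem}[Asymptotic normality]\label{clt}
Let $\lambda$ be any symmetric matrix.

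\noindent{\rm(i)} Under Assumptions {\rm\ref{A}}, {\rm\ref{Nz}} and {\rm\ref{S}}, the mixed normal approximation \eqref{goal} holds, for the plain and the flat-top estimator and for either basis. In particular, whenever $S_n\to S$ in probability,
\begin{equation}\label{stable}
\sqrt m\sum_{j,j'}\lambda_{jj'}\Big(V_n^{j,j'}-\int_0^1\Sigma^{j,j'}(s)\dd s-B_n^{j,j'}\Big)\to\sqrt S\,\mathcal N
\end{equation}
$\mathcal F_1$-stably in law. This applies with \eqref{S1} or \eqref{S2} in the two cases of Proposition {\rm\ref{lim}}. The term $B_n^{j,j'}$ can be deleted for the flat-top estimator, and for the plain estimator under \eqref{small}.

\noindent{\rm(ii)} Consider the plain estimator without noise. Suppose that $m\to\infty$, that $\rho\to0$, and that \eqref{gamma} holds. Suppose also that $\sigma$ is continuous and $\E(\|b\|_2+\|\sigma\|_\infty)^4<\infty$. Then \eqref{stable} holds with \eqref{S1}, whether or not $m\rho$ is bounded.
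\end{theorem}

Since $\lambda$ is arbitrary, the limits with \eqref{S1} and \eqref{S2} hold jointly for all entries of $V_n$.

\begin{proof}
(i) By localization we may assume $\|y\|<\infty$. We first find elementary triples $y^{(i)}$ with $\|y-y^{(i)}\|\to0$. For the coefficients, truncate, and then recall that a bounded progressively measurable process is the limit in $\mathrm ds\otimes\mathbf P$-measure of uniformly bounded adapted step processes. Dominated convergence applies at both steps. For the noise, take $\eps_t1_{\{|\eps_t|\le i\}}$ minus its mean, and use uniform integrability.

Let $Z_n^{(i)}$ and $S_n^{(i)}$ belong to $y^{(i)}$. Bilinearity gives
\[
Z_n-Z_n^{(i)}=Z_n(y-y^{(i)},y)+Z_n(y^{(i)},y-y^{(i)}).
\]
By Lemma \ref{bil} and \eqref{lip},
\[
\lim_{i\to\infty}\sup_n\E\big[|Z_n-Z_n^{(i)}|+|S_n-S_n^{(i)}|\big]=0 .
\]
Also $|\sqrt{S_n}-(S_n^{(i)})^{1/2}|\le|S_n-S_n^{(i)}|^{1/2}$. So each term of \eqref{goal} is approximated, uniformly in $n$, by the same term for $y^{(i)}$. Lemmas \ref{blk} and \ref{elem} now give \eqref{goal}. The other assertions follow from \eqref{goal} and Propositions \ref{lim} and \ref{bias}.

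(ii) For $F=D$, the proof of Lemma \ref{ker} (a) does not use Assumption \ref{S}. It gives $mG^{j,j'}(s,u)^2\le C/(ma^2)$ when $|s-u|\ge a\ge4\rho$. The measures $mG^{j,j'}G^{k,k'}1_{\{u<s\}}\mathrm ds\,\mathrm du$ have bounded total variation, by \eqref{gamma} and the Cauchy--Schwarz inequality. Hence they converge weakly to the measures $\gamma^{j,j',k,k'}(s)\dd s$ placed on the diagonal. Since $\Sigma$ is continuous, $S_n\to S$. Likewise $\mathfrak m_n$ converges weakly to an atomless measure on the diagonal, so \eqref{block} holds if $R_n$ grows slowly enough.

Now repeat the proof of (i) with the norm $\|y\|=(\E(\|b\|_2+\|\sigma\|_\infty)^4)^{1/4}$. Elementary approximations exist because $\sigma$ is continuous. The Minkowski and BDG inequalities give $\E\|U\|_2^4\le C\,\mathfrak m_n([0,1]^2)^2\|y'\|^4$, so Lemma \ref{bil} holds for this norm. Finally, \eqref{lip} holds with $\|\cdot\|_\infty$ in place of $\|\cdot\|_2$.
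\end{proof}

\section{Feasible inference}\label{sec4}

\subsection{Discussions on the estimation of the variance}
In this section $V_n$ is the flat-top estimator, and Assumptions \ref{A}, \ref{Nz} and \ref{S} hold together with the following one.

\begin{ass}\label{hom}
Each $\Psi_t$ is the identity matrix, and $\eta^j_t=\eta_j$ on the $j$-th grid, except at $t=0$ in the cosine case. The levels $\eta_j\ge0$ are unknown and may depend on $n$.
\end{ass}

We estimate $\eta_j^2$ by a first-order autocovariance, as in \cite{Oo}:
\[
\widehat\eta_j^{\,2}=\Big(-\frac1{n_j-1}\sum_{k=1}^{n_j-1}\Delta Y^j_k\Delta Y^j_{k+1}\Big)_+ .
\]
We estimate $\Sigma$ by a Fourier series, in the spirit of \cite{MM}. Let $c^{j,j'}_l$ be the value of \eqref{est} when the first series $(Y^j_k)_k$ is replaced by $(e_l(t^j_k)Y^j_k)_k$ and the second is left unchanged. Put
\[
\widehat\Sigma^{j,j'}=\sum_{l\le m^{1/4}}\tfrac12(c_l^{j,j'}+c_l^{j',j})\,e_l .
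\]
Let $S_n^\circ$ be \eqref{Sn} with its last term replaced by $2\sum_{t\ne t'}|N(t,t')|^2$. Let $\widehat S_n$ be $S_n^\circ$ computed from $\widehat\Sigma$ and the $\widehat\eta_j$.

\begin{lemma}\label{plug}
$\widehat S_n-S_n\to0$ in probability.
\end{lemma}

\begin{proof}
As in the proof of Proposition \ref{bias}, the flat top gives $\sum_t|N(t,t)|\le C\log m/\sqrt m$. Hence $S_n-S_n^\circ\to0$.

Localize, and make $X_0$ bounded as well. The number $c_l^{j,j'}$ is the off-diagonal entry of the flat-top estimator for the It\^o process $(e_lX^j,X^{j'})$, with noise vectors $(e_l(t)\eps^j_t,\eps^{j'}_t)$. The drift of $e_lX^j$ is $e_l'X^j+e_lb^j$, so this triple has norm at most $Cl$. Lemma \ref{bil} and the bound \eqref{bflat} do not use unit variances, and they give
\[
\E\Big(c_l^{j,j'}-\int_0^1e_l\,\Sigma^{j,j'}\dd s\Big)^2\le Cl^2/m .
\]
The sum over $l\le m^{1/4}$ is $O(m^{-1/4})$. Since $(e_l)$ is an orthonormal basis of $L^2[0,1]$, we get $\|\widehat\Sigma-\Sigma\|_2\to0$ in probability.

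Let $w_j=m^3\sup_{|A|=1/m}\sum_{t\in A}|T^j_t|^2$, where $t=0$ is omitted in the cosine case. Then $w_j\eta_j^2\le C_0$, and $w_j\rho\le C$ by \eqref{window}. We split $\sum_k\Delta Y^j_k\Delta Y^j_{k+1}$ into three parts.
\begin{itemize}
\item The signal part is $o_{\mathbf P}(1)$, because the realized variances of $X^j$ on the grid and on its two alternate subgrids have the same limit.
\item The mixed part is $O_{\mathbf P}(\eta_j)$, as one sees by conditioning on $X$.
\item The noise part has mean $-(n_j-1)\eta_j^2$ and variance $O(n_j\eta_j^4)$.
\end{itemize}
Since $n_j\ge1/\rho$,
\[
w_j|\widehat\eta_j^{\,2}-\eta_j^2|=o_{\mathbf P}(w_j\rho)+O_{\mathbf P}(w_j\eta_j\rho+w_j\eta_j^2\sqrt\rho)=o_{\mathbf P}(1).
\]

Finally, $S_n^\circ$ is a quadratic form in $(\Sigma,(w_j\eta_j^2)_j)\in L^2\times\mathbb R^J$. It is bounded uniformly in $n$, by Lemma \ref{ker} applied with the noise levels $w_j^{-1/2}$. Hence $\widehat S_n-S_n^\circ\to0$ in probability.
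\end{proof}

\begin{lemma}\label{low}
For $\lambda=\frac12(E_{jj'}+E_{j'j})$, almost surely $\liminf_nS_n\ge\frac1{16}\int_0^1\Sigma^{j,j}\Sigma^{j',j'}\dd s$.
\end{lemma}

\begin{proof}
By \eqref{lip}, we may assume that $\Sigma$ is a positive semidefinite step function. Let $s$ range over a compact subset of the interior of one step, and let $|s-u|\le1/(8m)$. Then $\theta(|\varphi^j(s)-\varphi^{j'}(u)|)\le1/(4m)$, and $D\ge1-\pi^2/32$ on $[0,1/(4m)]$. The term $F(\varphi^j(s)+\varphi^{j'}(u))$ tends to zero uniformly. So $g=G^{j,j'}(s,u)$, and likewise $g'=G^{j',j}(s,u)$, is at least $1/2$ for large $n$. The first integrand of \eqref{Sn} is then
\[
\frac m4\Big((g^2+g'^2)\Sigma^{j,j}\Sigma^{j',j'}+2gg'(\Sigma^{j,j'})^2\Big)\ge\frac m8\,\Sigma^{j,j}\Sigma^{j',j'} .
\]
It is nonnegative everywhere. Integrate, and let the compact sets exhaust the steps.
\end{proof}

\subsection{Statement and a proof}

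\begin{theorem}[Feasible limit theorem]\label{feasible}
Let Assumptions {\rm\ref{A}}, {\rm\ref{Nz}}, {\rm\ref{S}} and {\rm\ref{hom}} hold, and let $\int_0^1\Sigma^{j,j}\Sigma^{j',j'}\dd s>0$ almost surely. With $\lambda=\frac12(E_{jj'}+E_{j'j})$, the flat-top estimator satisfies
\[
\sqrt{m/|\widehat S_n|}\,\Big(V_n^{j,j'}-\int_0^1\Sigma^{j,j'}(s)\dd s\Big)\to\mathcal N
\]
$\mathcal F_1$-stably in law. Neither \eqref{gamma} nor \eqref{H} is required.
\end{theorem}

\begin{proof}
Apply \eqref{goal} to $\Phi(z,s)=g(z/\sqrt{s\vee\delta})$, where $g$ is Lipschitz with compact support and $\delta>0$. By Lemma \ref{low}, $\limsup_n\mathbf P(S_n<\delta)\to0$ as $\delta\to0$. Hence $Z_n/\sqrt{S_n}\to\mathcal N$ stably. Lemmas \ref{plug} and \ref{low} give $\widehat S_n/S_n\to1$ in probability, and Proposition \ref{bias} (i) removes $B_n$.
\end{proof}

\appendix
\section{Appendices}

\subsection{A proof of Lemma \ref{ker}}\label{pfker}
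For $0<x<2$, the partial sums of $e^{\sqrt{-1}\,\omega_lx}$ are bounded by $1/\sin(\pi x/2)\le1/\min\{x,2-x\}$. The weights $\omega_l^i$ are nondecreasing in $l$ and at most $(\pi m)^i$. Abel summation and the trivial bound $|D^{(i)}|\le(\pi m)^i$ give (a) for $D$. It follows for $\widetilde D$, because $\theta$ is piecewise affine with slope at most $2$ and $|\theta(x)-x|\le2\rho\le2C_0/m$.

For $x,y\in[0,1]$ we have $\min\{x+y,2-x-y\}\ge|x-y|$. So (a) gives
\[
\sqrt m\,|\partial_x^i\partial_y^{i'}G(x,y)|\le Cm^{i+i'}h(x-y),\qquad i,i'\in\{0,1\}.
\]
Moving the argument of $h$ by at most $2\rho$ changes its value by a factor of at most $1+2C_0$. This proves (b).

Each interval of length $1/m$ has $\mu$-measure at most $(1+C_0)/m$, which gives the first claim of (c). Covering the domain by such intervals bounds the two integrals by $C\sum_{k\ge0}(1+ma+k)^{-2}$ and $Cm^{-1/2}\sum_{k=0}^m(1+k)^{-1}$ respectively. \qed

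\subsection{A proof of Proposition \ref{lim}}\label{pflim}
By Lemma \ref{ker}, the functions $\gamma^{j,j',k,k'}$ and $H$ are bounded. So both limits are continuous in $\Sigma\in L^2[0,1]$. By \eqref{lip}, it suffices to treat a deterministic step function $\Sigma$.

(i) By symmetry,
\[
S_n=4\sum_{j,j',k,k'}\lambda_{jj'}\lambda_{kk'}\,m\int_0^1\!\!\int_0^sG^{j,j'}(s,u)G^{k,k'}(s,u)\Sigma^{j,k}(s)\Sigma^{j',k'}(u)\dd u\dd s .
\]
The integral of $h(s-u)^2$ over the pairs lying in different steps tends to zero. We may thus replace $\Sigma(u)$ by $\Sigma(s)$, and then \eqref{gamma} applies on each step.

(ii) Put $\alpha_0=\Sigma(s)\dd s$, $\alpha_1=\nu_n$, $a_0=\Sigma$ and $a_1=H$, all extended by zero outside $[0,1]$. Let each of $\alpha,\alpha'$ be an entry of $\alpha_0$, an entry of $\alpha_1$, or Lebesgue measure on $[0,1]$. Let $a,a'$ be the corresponding densities or limiting densities. These measures are dominated by $C\mu$. We claim that
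\begin{equation}\label{prod}
m\iint g(m(s-u))\,\alpha(\mathrm ds)\alpha'(\mathrm du)\to\int_{\mathbb R}g\dd z\int_0^1aa'\dd s
\end{equation}
for every continuous $g$ with $|g(z)|\le C(1+|z|)^{-2}$.

Let $g_1$ be a finite linear combination of indicators of bounded intervals $(x_1,x_2]$. The function $r\mapsto m\int g_1(m(s-r))\alpha(\mathrm ds)$ is uniformly bounded and supported in a fixed compact set. By \eqref{H} and the continuity of translations, it converges to $a(r)\int g_1$ in $L^2(\mathbb R)$. Multiply it by the analogous function for $g_2$ and $\alpha'$, and integrate in $r$. This proves \eqref{prod} for $g(z)=\int g_1(z+x)g_2(x)\dd x$.

Such functions approximate any compactly supported continuous $g$ uniformly, with supports in a fixed compact set. Since $m\,(\mu\otimes\mu)(m|s-u|\le R)\le C(R+1)$, \eqref{prod} follows for these $g$. Lemma \ref{ker} (c) controls the tails, and the claim is proved.

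We have $\mu=\mathrm ds+\tr\nu_n$. So \eqref{prod} implies
\[
\limsup_nm\,(\mu\otimes\mu)(m|s-u|\le1/R)\le C/R .
\]
Let $\mathcal E_R=\{(s,u):1/R\le m|s-u|\le R,\ 1/R\le s\le1-1/R\}$. Together with Lemma \ref{ker} (c), the last bound gives
\begin{equation}\label{out}
\limsup_n\iint_{[0,1]^2\setminus\mathcal E_R}h(s-u)^2\mu(\mathrm ds)\mu(\mathrm du)\le C/R .
\end{equation}

Let $f(z)=\int_0^1\cos(\pi xz)\dd x$, so that $|f^{(i)}(z)|\le C/(1+|z|)$ for $i\le2$. By Riemann summation and $m\rho\to0$, we have $m^{-i}F^{(i)}(z/m)\to f^{(i)}(z)$ locally uniformly in $z\ne0$. The term $F(x+y)$ and its derivatives are negligible on $\mathcal E_R$ by Lemma \ref{ker} (a). Hence, uniformly on $\mathcal E_R$,
\begin{align*}
K(s,u)&=\sqrt m\,\{f(m(s-u))\lambda+o(1)\},\\
L(t,u)&=-\sqrt m\,\diag(q_t)\{f'(m(t-u))\lambda+o(1)\},\\
N(t,t')&=-\sqrt m\,\diag(q_t)\{f''(m(t-t'))\lambda+o(1)\}\diag(q_{t'}).
\end{align*}
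The last term of \eqref{Sn} equals
\[
2\sum_{t\ne t'}\tr\big(N(t,t')^\top\Psi_tN(t,t')\Psi_{t'}\big)+O\Big(\sum_t|N(t,t)|^2\Big),
\]
and the diagonal lies outside $\mathcal E_R$. Using \eqref{out} and letting $R\to\infty$, we obtain
\[
S_n=2\sum_{i,i'\in\{0,1\}}m\iint f^{(i+i')}(m(s-u))^2\tr\big(\lambda\,\alpha_i(\mathrm ds)\,\lambda\,\alpha_{i'}(\mathrm du)\big)+o(1).
\]
Now apply \eqref{prod} and Plancherel's identity $\int_{\mathbb R}(f^{(i)})^2\dd z=\int_0^1(\pi x)^{2i}\dd x$. \qed

\subsection{A proof of Proposition \ref{sharp}}\label{pfsharp}
(i) Take $\lambda=1$. Then $Z_n=\sqrt m(V_n-\E V_n)$ has variance $S_n=2\iint K^2\,\Sigma(s)\Sigma(u)\dd u\dd s$, which is monotone in $\Sigma$. Proposition \ref{lim} (ii), applied to $\Sigma\wedge c$, gives $\liminf S_n\ge2\int_0^1(\Sigma\wedge c)^2\dd s$ for every $c$. Thus $S_n\to\infty$.

Let $Z_n'$ be an independent copy of $Z_n$. The difference $Z_n-Z_n'$ lies in the second Wiener chaos, so its fourth moment is at most $15(2S_n)^2$. The Paley--Zygmund inequality gives $\mathbf P(|Z_n-Z_n'|^2\ge S_n)\ge1/60$. Hence no sequence of translates of $Z_n$ is tight.

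(ii) Take $b(s)=s^{-\alpha}$ with $3/4<\alpha<1/p$, and put $\beta_l=\int_0^1e_l(\varphi(s))b(s)\dd s$. For $l\le m$ we have $\|e_l\circ\varphi-e_l\|_\infty\le Cm\rho\le C/m$. Therefore
\[
\beta_l=\sqrt2\,\omega_l^{\alpha-1}\int_0^{\omega_l}x^{-\alpha}\cos x\dd x+O(1/m).
\]
As $l\to\infty$, the integral tends to $\Gamma(1-\alpha)\sin(\pi\alpha/2)>0$. Hence $\sum_{l\le m}\beta_l^2\asymp m^{2\alpha-1}$.

Let $Z_n^0$ be the residue for zero drift, which is tight by Lemma \ref{bil}. Then
\[
Z_n=Z_n^0+\frac2{\sqrt m}\int_0^1\sum_{l\le m}\beta_le_l(\varphi(s))\dd W_s+\frac1{\sqrt m}\sum_{l\le m}\beta_l^2 .
\]
By orthonormality and the bound on $e_l\circ\varphi-e_l$, the middle term has variance at most $Cm^{-1}\sum_l\beta_l^2\to0$. The last term is of order $m^{2\alpha-3/2}\to\infty$. \qed

\begin{thebibliography}{99}
\bibitem{ANW1} J.~Akahori, R.~Namba and A.~Watanabe, The SIML method without microstructure noise, arXiv:2310.02160.
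\bibitem{ANW2} J.~Akahori, R.~Namba and A.~Watanabe, Volatility estimation from a view point of entropy, arXiv:2410.15307.
\bibitem{AB} R.~Altmeyer and M.~Bibinger, Functional stable limit theorems for quasi-efficient spectral covolatility estimators, arXiv:1401.2272.
\bibitem{BHLS} O.~E.~Barndorff-Nielsen, P.~R.~Hansen, A.~Lunde and N.~Shephard, Designing realized kernels to measure the ex post variation of equity prices in the presence of noise, \emph{Econometrica} 76 (2008).
\bibitem{Bi} M.~Bibinger, An estimator for the quadratic covariation of asynchronously observed It\^o processes with noise: asymptotic distribution theory, arXiv:1106.4228.
\bibitem{Ch} R.~Y.~Chen, The Fourier transform method for volatility functional inference by asynchronous observations, arXiv:1911.02205.
\bibitem{CPV} K.~Christensen, M.~Podolskij and M.~Vetter, On covariation estimation for multivariate continuous It\^o semimartingales with noise in non-synchronous observation schemes, \emph{J. Multivariate Anal.} 120 (2013).
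\bibitem{CG} E.~Cl\'ement and A.~Gloter, Limit theorems in the Fourier transform method for the estimation of multivariate volatility, \emph{Stochastic Process. Appl.} 121 (2011).
\bibitem{dJ} P.~de~Jong, A central limit theorem for generalized quadratic forms, \emph{Probab. Theory Related Fields} 75 (1987).
\bibitem{GJ} A.~Gloter and J.~Jacod, Diffusions with measurement errors, I and II, \emph{ESAIM Probab. Stat.} 5 (2001).
\bibitem{JP} J.~Jacod and P.~Protter, \emph{Discretization of Processes}, Springer, 2012.
\bibitem{Ka} T.~Kanatani, Finite sample analysis of weighted realized covariance with noisy asynchronous observations, KIER Discussion Paper 634, Kyoto University, 2007.
\bibitem{KSK} N.~Kunitomo, S.~Sato and D.~Kurisu, \emph{Separating Information Maximum Likelihood Method for High-Frequency Financial Data}, Springer, 2018.
\bibitem{MM} P.~Malliavin and M.~E.~Mancino, A Fourier transform method for nonparametric estimation of multivariate volatility, \emph{Ann. Statist.} 37 (2009).
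\bibitem{Ok} R.~Okamoto, Limit theorems and bias correction for the initial-noise-adjusted SIML estimator, arXiv:2611.20543.
\bibitem{Oo} R.~C.~A.~Oomen, Comment on ``Realized variance and market microstructure noise'', \emph{J. Bus. Econom. Statist.} 24 (2006).
\bibitem{PHL} S.~Park, S.~Y.~Hong and O.~Linton, Estimating the quadratic covariation matrix for asynchronously observed high frequency stock returns corrupted by additive measurement error, \emph{J. Econometrics} 191 (2016).
\bibitem{Va} R.~T.~Varneskov, Flat-top realized kernel estimation of quadratic covariation with nonsynchronous and noisy asset prices, \emph{J. Bus. Econom. Statist.} 34 (2016).
\end{thebibliography}

\end{document}
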